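# False Discovery Rate Control under Arbitrary Selection of Studies: The Exact Price of the File Drawer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control of the false discovery rate (FDR) in meta-analysis usually requires that the available studies were chosen independently of their results. We remove this assumption. Suppose that $N$ groups test the same $p$ hypotheses in separate linear models, and that an adversary who sees all the data decides which $m$ groups report. We give two aggregation rules that control the FDR in finite samples against every such adversary. One of them needs only the knockoff signs. For orthogonal designs with $s$ signals of equal strength, we then determine the limiting optimal power among all procedures with this guarantee. When a constant fraction of the studies is hidden, protection is asymptotically free if $m\ll s\log(p/s)$. At $m\asymp s\log(p/s)$, the optimal power at level $q$ tends to $\min\{1,q/\gamma\}$ for an explicit $\gamma$. For fixed $m$, the number of hidden studies that can be tolerated is exponential in $s\log(p/s)$, and we find the exponent.

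## 1 Introduction

A meta-analysis sees only the studies that were reported, and the decision to report often depends on the results. This is the file drawer problem [19]. For one hypothesis it is severe. If half of the studies may be missing, their average can be biased by a constant multiple of the standard error of a single study, however many studies there are [5].

Su, Qian and Liu [20] showed how to control the FDR across many decentralized linear models by aggregating the one-bit $p$-values of the knockoff filter [2]. They allow a random number of studies but require it to be independent of the noise. This excludes both optional stopping and publication bias. Optional stopping has been treated asymptotically [18] and through e-values [22]. Work on false discoveries under publication bias, such as [4, 14], concerns a different setting, in which each study tests its own hypothesis.

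When all studies test the same hypotheses, one decision to hide a study must serve all of the false discoveries at once. Fogarty and Small [8] exploit the analogous fact for a confounder shared by several outcomes, and [23] extends their method to false discovery proportions. Relatedly, the minimax rates for estimating a Gaussian mean from selectively deleted samples are known, and the Euclidean bias is dimension-free given enough samples [6, 15, 21]. These results suggest that multiplicity protects against selection. They do not say how many false discoveries selection can produce, or how much power a valid procedure must give up. We answer both questions with sharp constants.

### 1.1 Problem Setup and Contributions

Consider $N$ independent studies
$$y^i=X^i\beta^i+\varepsilon^i,\qquad \varepsilon^i\sim\mathcal N(0,\sigma_i^2I),$$
where $X^i\in\mathbb R^{n_i\times p}$ has full rank and $n_i\ge 2p$. As in [20], feature $j$ is null if $\beta^i_j=0$ for all $i$. For a rejection set $\widehat S$, the FDR is the expectation of
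$$\mathrm{FDP}=\frac{\#\{j\in\widehat S: j\text{ is null}\}}{\max\{|\widehat S|,1\}}.$$

A *selection rule* chooses a nonempty set $A\subset\{1,\dots,N\}$ of reported studies. It may depend in any way on all the data, the parameters and additional randomness. Write $m=|A|$. The center knows $N$ but hears only from $A$. An upper bound on $N$ suffices, because fictitious unreported studies can be added. We call a procedure *robust at level $q$* if its FDR is at most $q$ for all parameters and all selection rules.

Section 3 gives two robust procedures for general designs. Our main result, Theorem 4.2, identifies the optimal power of a robust procedure for orthogonal designs and shows that these procedures attain it. Its central step is a converse. Using deletion alone, we turn pure noise into signals so that the reported data are indistinguishable, in total variation, from a meta-analysis in which those signals are real.

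## 2 Preliminaries

Knockoffs for a design $X$ are a matrix $\widetilde X$ with
$$\widetilde X^\top\widetilde X=X^\top X,\qquad X^\top\widetilde X=X^\top X-D,$$
where $D$ is any diagonal matrix with $0\prec D\preceq 2X^\top X$ [2]. Let $\chi^i_j\in\{-1,1\}$ record whether feature $j$ beats its knockoff in study $i$, for any valid knockoff statistic, with ties broken by a fair coin.

**Lemma 2.1** ([2] and [20, Lemma 3.2]). *For a fixed set $A$ of size $m$, the counts $\chi_j=\#\{i\in A:\chi_j^i=1\}$ of the null features are independent $\mathrm{Bin}(m,1/2)$ variables.*

Thus $P_j=2^{-m}\sum_{l\ge\chi_j}\binom ml$ gives independent null $p$-values.

The knockoff identities also imply $(X-\widetilde X)^\top X=D$ and $(X-\widetilde X)^\top(X-\widetilde X)=2D$. Hence the *contrasts* satisfy
$$z^i:=\sigma_i^{-1}(2D^i)^{-1/2}(X^i-\widetilde X^i)^\top y^i\sim\mathcal N(\theta^i,I_p),\qquad \theta^i=\sigma_i^{-1}(D^i/2)^{1/2}\beta^i .$$
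For fixed $A$ they give a second family of independent null $p$-values:
$$Z_j=m^{-1/2}\sum_{i\in A}z^i_j,\qquad P_j=2\Phi(-|Z_j|).\tag{1}$$
If $X^i$ has orthonormal columns, we take $\widetilde X^i=-X^i$, and $z^i$ is then sufficient. The contrasts use $\sigma_i$. Section 3.3 deals with unknown variances.

Throughout, $g$ is a standard normal variable, $\varphi_b$ is the density of $\mathcal N(b,1)$, and $\varphi=\varphi_0$.

## 3 Aggregating Selected Studies

Fix $0<\alpha<q<1$.

### 3.1 A Step-Up Rule

The first rule charges for selection by its description length, as in adaptive data analysis [7]. It combines this charge with binomial critical values in the spirit of [11]. Put $K_m=N\binom Nm$, so that $\sum_{A\neq\emptyset}1/K_{|A|}=1$.

**Algorithm 1.**

1. From the reported studies, compute either family of $p$-values in Section 2. Sort them as $P_{(1)}\le\dots\le P_{(p)}$.
2. Set
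$$\Delta_k=\log\frac{k(k+1)K_m}{\alpha},\qquad t_k=\frac kp\exp\Big(-\frac{\Delta_k}{k}-\sqrt{\frac{2\Delta_k}{k}}\Big).$$
3. Reject the hypotheses with the $\widehat R$ smallest $p$-values, where $\widehat R=\max\{R:P_{(R)}\le t_{\lfloor(q-\alpha)R\rfloor+1}\}$ and $\max\emptyset=0$.

The charge $\Delta_k$ is divided by $k\approx qR$. When $\Delta_k\ll k$ and $\alpha$ is small, the critical values are close to those of Benjamini and Hochberg (BH) [3].

**Theorem 3.1.** *Under every selection rule, Algorithm 1 satisfies $\mathbb P(\mathrm{FDP}>q-\alpha)\le\alpha$. In particular, it is robust at level $q$.*

*Proof.* Fix $A$ and $k$. Put $w=\sqrt{2\Delta_k/k}$ and $y=w+w^2/2$, so that $pt_k=ke^{-y}$ and $e^{-y}\ge1-w$. By the Chernoff bound, the probability that at least $k$ null $p$-values are at most $t_k$ is bounded by
$$\exp\{-k(e^{-y}-1+y)\}\le e^{-kw^2/2}=e^{-\Delta_k}.$$
These bounds sum to at most $\alpha$ over all $A$ and $k$. If $\mathrm{FDP}>q-\alpha$, then this event occurs for the selected $A$ and $k=\lfloor(q-\alpha)\widehat R\rfloor+1$. ∎

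With knockoff signs, the rule uses $mp$ bits and no knowledge of the variances. The same proof covers two other forms of selection:

- If studies arrive in order and only the stopping point depends on the data, take $K_m=m(m+1)$. No bound $N$ is needed.
- If each group may also choose among $B$ prespecified valid analyses, multiply $K_m$ by $B^m$.

### 3.2 Certifying Discoveries Jointly

The second rule examines each study along directions spanned by the candidate discoveries. Let $\mathcal U_k$ be the set of vectors in $\mathbb R^p$ with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Let $\Psi$ consist of the functions
$$\psi(y)=(by-\tau)_+,\qquad b,\tau\in p^{-1}\mathbb Z,\quad 0<b\le p^2,\quad|\tau|\le p^2.$$
These are clipped log-likelihood ratios, as in Huber's robust test [13]. Call $u\in\mathcal U_k$ *certified* if
$$\mathcal E(u):=\max_{\psi\in\Psi}\Big\{\sum_{i\in A}\psi(\langle u,z^i\rangle)-N\log\mathbb Ee^{\psi(g)}\Big\}>H_k:=\log\frac{p\,|\mathcal U_k|\,|\Psi|}{\alpha}.$$
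As in [9], certificates for subsets bound the number of nulls in a candidate set.

**Algorithm 2.**

1. Let $\mathcal C$ be the set selected by BH at level $1/\log p$ from the $p$-values (1). If $\mathcal C$ is empty, reject nothing.
2. Let $\widehat k$ be the smallest $k\in\{1,\dots,|\mathcal C|\}$ such that every $u\in\mathcal U_k$ supported in $\mathcal C$, with signs agreeing with $Z$, is certified. If there is none, put $\widehat k=|\mathcal C|+1$.
3. Put $\widehat\gamma=(\widehat k-1)/|\mathcal C|$. With probability $\min\{1,(q-\alpha)/\widehat\gamma\}$, reject all of $\mathcal C$. Otherwise reject nothing.

**Theorem 3.2.** *Algorithm 2 is robust at level $q$.*

*Proof.* If $u$ is supported on nulls, the $N$ variables $\langle u,z^i\rangle$ are independent standard normals. Since $\psi\ge0$, the sum over $A$ is at most the sum over all $N$ studies. Markov's inequality therefore bounds the probability that $u$ is certified by $|\Psi|e^{-H_k}$, whatever the selection rule.

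By a union bound, with probability at least $1-\alpha$ no vector supported on nulls is certified. On this event, $\mathcal C$ contains at most $\widehat k-1$ nulls. Averaging over Step 3 gives $\mathrm{FDR}\le\alpha+(q-\alpha)$. ∎

### 3.3 Unknown Variances

If $n_i>2p$, the residuals from regressing $y^i$ on $[X^i,\widetilde X^i]$ give an exact chi-squared upper confidence bound $\bar\sigma_i$ of level $1-\alpha/N$. It is independent of $z^i$. Using it in place of $\sigma_i$ replaces $z^i$ by $c_iz^i$, where $c_i=\sigma_i/\bar\sigma_i$.

With probability at least $1-\alpha$, all $c_i\le1$. Conditionally on such values, both proofs apply: the null $p$-values remain independent and valid, and $\mathbb Ee^{\psi(c_ig)}\le\mathbb Ee^{\psi(g)}$ by convexity. The FDR bound therefore increases by at most $\alpha$, which can be subtracted from the nominal level.

If $n_i\ge3p$ and $\log(N/\alpha)=o(p)$, then $\max_i|c_i-1|\to0$ in probability. The power calculations below then apply conditionally on the $c_i$, with the same limits.

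## 4 Optimal Power

Take designs with orthonormal columns and $\sigma_i=1$, as in the optimality example of [20]. Let $\Theta(s,\mu)$ be the set of vectors with exactly $s$ nonzero entries, each equal to $\pm\mu$. Reporting is *neutral* if $A$ is a uniformly random $m$-set independent of the data. Define
$$\mathrm{Power}^*=\sup_{\text{robust at level }q}\ \inf_{\theta\in\Theta(s,\mu)}\ \mathbb E\,\frac{|\widehat S\cap\operatorname{supp}\theta|}{s},$$
where the expectation is under $\theta^i\equiv\theta$ and neutral reporting. This measures the cost of being unable to rule out selection. The competing procedures may know $s$ and $\mu$, and may see the labels and raw data of the reported studies.

We let $p,s\to\infty$ with $s\le p^{1-\delta}$ for a fixed $\delta>0$. Put
$$L=\log(p/s),\qquad m\mu^2=2rL,\qquad r>1\text{ fixed}.$$
Without selection, $r=1$ is the threshold for finding most of the signals [1].

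The answer involves a one-dimensional problem. For $b>0$ and $\pi\in(0,1)$, define
$$\nu_b=\max\{\pi\varphi_b,\lambda\varphi\},\qquad J_\pi(b)=\mathrm{KL}(\nu_b\,\|\,\varphi),\qquad G_\pi(b)=\frac{2J_\pi(b)}{\pi b^2},\tag{2}$$
where $\lambda\in[1-\pi,1)$ is the unique constant that makes $\nu_b$ a density.

**Lemma 4.1.** *Among densities $\nu\ge\pi\varphi_b$, the divergence $\mathrm{KL}(\nu\|\varphi)$ is uniquely minimized by $\nu_b$. The function $G_\pi$ is continuous and increases strictly from $0$ to $1$.*

Thus $\nu_b$ is the distribution closest to noise from which a fraction $\pi$ can be selected to look exactly like $\mathcal N(b,1)$. The ratio $G_\pi(b)$ is the share of the evidence that remains when such selection is possible.

**Theorem 4.2.** *In each regime below,*
$$\mathrm{Power}^*\longrightarrow\min\{1,\ q/\gamma\},$$
*with the convention $q/0=\infty$.*

*(a) If $\log K_m=o(sL)$, then $\gamma=0$.*

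*(b) If $m/N\to\pi\in(0,1)$ and $m/(sL)\to\kappa\in(0,\infty)$, then*
$$\gamma=\min\Big\{1,\ \frac{\kappa b_*^2}{2r}\Big\},\qquad b_*=G_\pi^{-1}(1/r).$$

*(c) If $m$ is fixed and $(\log N)/(sL)\to\kappa\in(0,\infty)$, then*
$$\gamma=\min\Big\{1,\ \frac{m\kappa}{r-1}\Big\}.$$

*With $\alpha=1/p$, the limit is attained by Algorithm 1 with the $p$-values (1) in (a), and by Algorithm 2 in (b) and (c). Neither uses $s$ or $\mu$. In (a), the power tends to one under every selection rule that reports $m$ studies.*

The number $\gamma$ is the fraction of the discoveries that the file drawer could have produced. Part (a) allows any constant fraction of the studies to be hidden, at no cost in the signal threshold, provided $m\ll sL$.

Part (b) shows where this protection ends. For $\pi=1/2$ and $r=2$, solving (2) gives $b_*\approx1.7$. Hiding half of the studies can then produce about $0.72\,m/L$ perfectly convincing false discoveries.

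Part (c) is a multiple-testing version of Rosenthal's fail-safe number [19]. Full power survives up to
$$N=\exp\{(1+o(1))(r-1)\,q\,sL/m\}.$$

The theorem follows from two lemmas, which are proved in the Appendix.

**Lemma 4.3.** *The algorithms named in Theorem 4.2 have power at least $\min\{1,q/\gamma\}-o(1)$, uniformly over $\Theta(s,\mu)$. In regime (a), this holds under every selection rule that reports $m$ studies.*

**Lemma 4.4.** *Consider regime (b) or (c). Fix $0<x<\gamma$, put $k=\lfloor xs\rfloor$, and let $S_1$ be any set of size $s-k$. Under $\theta^i\equiv\mu1_{S_1}$, there is a selection rule, which also outputs a set $T$, with the following property. The law of $(T,A,(z^i)_{i\in A})$ is within $o(1)$ in total variation of the law in which*

- *$T$ is a uniformly random $k$-subset of $S_1^c$;*
- *the common mean is $\mu1_{S_1\cup T}$;*
- *reporting is neutral.*

*The error does not depend on $S_1$.*

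*Proof of Theorem 4.2.* By Lemma 4.3, only the upper bound in (b) and (c) remains. Take a robust procedure. The regression residuals are independent of the contrasts and have the same law for all $\theta$. We may therefore treat them as the procedure's own randomness.

Draw $S_1$ uniformly and apply the rule of Lemma 4.4. Every feature outside $S_1$ is null, so
$$\mathbb E\,\frac{|\widehat S\setminus S_1|}{\max\{|\widehat S|,1\}}\le q.$$
By the lemma, the same expectation is at most $q+o(1)$ under neutral reporting with mean $\mu1_S$, where $S=S_1\cup T$.

In that model, given $S$ and $\widehat S$, the set $S_1$ is a uniformly random $(s-k)$-subset of $S$. Each element of $\widehat S$ therefore lies outside $S_1$ with conditional probability at least $k/s$. Hence
$$\frac ks\,\mathbb P(\widehat S\ne\emptyset)\le q+o(1).$$
The power averaged over $S$ is at most $q/x+o(1)$. Now let $x\uparrow\gamma$. ∎

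### 4.1 Other Designs and Marginal Corrections

Suppose that $\sigma_i=1$ and every $(X^i)^\top X^i$ has its spectrum in $[\lambda_-,\lambda_+]$. For common coefficients in $\Theta(s,a)$, the optimal power lies between the values of $\mathrm{Power}^*$ at $\mu=a\sqrt{\lambda_-}$ and $\mu=a\sqrt{\lambda_+}$. For the lower bound, use contrasts with $D=2\lambda_-I$. For the upper bound, simulate a study from $z\sim\mathcal N(\sqrt{\lambda_+}\beta,I)$ by adding independent $\mathcal N(0,I-XX^\top/\lambda_+)$ noise to $Xz/\sqrt{\lambda_+}$.

The next result shows that the hypotheses must be treated jointly, and that some condition on the design is needed.

**Proposition 4.5.** *Suppose that $m\to\infty$, $m/N\to\pi\in(0,1)$ and $\mu^2\log m\to0$. Let reporting be neutral and $\theta^i\equiv\mu1_S$.*

*(i) If $P_j$ is a valid $p$-value under all selection rules, then $\mathbb P(P_j\le q)\le q+o(1)$ even for $j\in S$.*

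*(ii) If instead the sufficient statistics are $z^i\sim\mathcal N(\theta^i,(1-\rho)I+\rho\mathbf1\mathbf1^\top)$ for a fixed $\rho\in(0,1)$, then every robust procedure has $\mathbb P(\widehat S\neq\emptyset)\le2q+o(1)$.*

Thus, in the orthogonal model with $L\log m\ll m\ll sL$, correcting each $p$-value for selection and then applying BH has power at most $q+o(1)$. In the same range, Algorithm 1 has power tending to one.

## 5 Discussion

Knockoff aggregation can be protected against arbitrary selection of studies, and the cost of protection is shared among the discoveries. Theorem 4.2 gives this cost exactly for sparse signals of equal strength in orthogonal designs.

Our guarantees concern the selection of whole studies. They do not cover fabricated data, or groups that report only some coordinates. Algorithm 2 takes exponential time, and the computational gaps in [21] suggest that the constant in (b) may not be efficiently attainable. It also remains to find the exact limit for dense or unequal signals, and the exact power in (b) and (c) when selection is used to suppress true signals.

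## References

[1] E. Arias-Castro and S. Chen. Distribution-free multiple testing. *Electron. J. Stat.*, 11, 2017.

[2] R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 43, 2015.

[3] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. R. Stat. Soc. B*, 57, 1995.

[4] T. Cao, S. Yi, and J. Habiger. Sensitivity analysis for false discovery rate estimation with published p-values. arXiv:2603.00410, 2026.

[5] J. Copas and D. Jackson. A bound for publication bias based on the fraction of unpublished studies. *Biometrics*, 60, 2004.

[6] I. Diakonikolas, D. M. Kane, and T. Pittas. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798, 2026.

[7] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

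[8] C. B. Fogarty and D. S. Small. Sensitivity analysis for multiple comparisons in matched observational studies through quadratically constrained linear programming. *J. Amer. Statist. Assoc.*, 111, 2016.

[9] J. J. Goeman and A. Solari. Multiple testing for exploratory research. *Statist. Sci.*, 26, 2011.

[10] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.

[11] W. Guo and J. P. Romano. A generalized Sidak–Holm procedure and control of generalized error rates under independence. *Stat. Appl. Genet. Mol. Biol.*, 6, 2007.

[12] J. Hou and G. Kramer. Informational divergence approximations to product distributions. *Canadian Workshop on Information Theory*, 2013.

[13] P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 36, 1965.

[14] K. Hung and W. Fithian. Statistical methods for replicability assessment. *Ann. Appl. Stat.*, 14, 2020.

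[15] T. Ma, K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.

[16] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.

[17] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.*, 1206, 1986.

[18] M. Posch, S. Zehetmayer, and P. Bauer. Hunting for significance with the false discovery rate. *J. Amer. Statist. Assoc.*, 104, 2009.

[19] R. Rosenthal. The file drawer problem and tolerance for null results. *Psychol. Bull.*, 86, 1979.

[20] W. Su, J. Qian, and L. Liu. Communication-efficient false discovery rate control via knockoff aggregation. arXiv:1506.05446, 2015.

[21] K. A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712, 2026.

[22] H. Wang, S. Dandapanthula, and A. Ramdas. Anytime-valid FDR control with the stopped e-BH procedure. arXiv:2502.08539, 2025.

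[23] Simultaneous inference for false discovery proportions under sensitivity models for observational studies. arXiv:2512.06601, 2025.

## A Technical Proofs

Norms $\|\cdot\|_d$ are taken under the standard Gaussian measure, and $|\cdot|$ is the Euclidean norm of a vector. For $0\le\rho\le1$, write $f_\rho(y)=\mathbb Ef(\rho y+\sqrt{1-\rho^2}\,g)$. Besides Gaussian concentration for Lipschitz functions, we use three standard inequalities.

- **Hypercontractivity** [16]. For $t>0$, $\|f_\rho\|_{1+t}\le\|f\|_{1+t\rho^2}$.
- **Entropy contraction**, a consequence of the logarithmic Sobolev inequality [10]. If $f\varphi$ is a density, then $\mathrm{KL}(f_\rho\varphi\|\varphi)\le\rho^2\,\mathrm{KL}(f\varphi\|\varphi)$.
- **Pisier's inequality** [17]. For integrable, locally Lipschitz $F$ and $d\ge2$, we have $\|F-\mathbb EF\|_d\le C_d\big\||\nabla F|\big\|_d$, with $C_d$ independent of the dimension.

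Our assumptions imply $L\ge\delta\log p$ and $\log p=o(sL)$.

### Proof of Lemma 4.1

Put
$$\psi_b(y)=\log\frac{\nu_b(y)}{\lambda\varphi(y)}=\big(by-b^2/2+\log(\pi/\lambda)\big)_+.$$
Wherever $\psi_b>0$, we have $\nu_b=\pi\varphi_b$. Therefore
$$\mathbb Ee^{\psi_b(g)}=1/\lambda,\qquad J_\pi(b)=\pi\,\mathbb E\psi_b(b+g)+\log\lambda.\tag{3}$$
For any density $\nu\ge\pi\varphi_b$,
$$\mathrm{KL}(\nu\|\varphi)=\mathrm{KL}(\nu\|\nu_b)+\log\lambda+\int\nu\psi_b\ \ge\ \mathrm{KL}(\nu\|\nu_b)+J_\pi(b).$$
This proves the first claim.

The integral that defines $\lambda$ is jointly continuous in $(b,\pi,\lambda)$ and strictly increasing in $\lambda$. So $\lambda$ is continuous in $(b,\pi)$, and by (3), so is $J_\pi(b)$.

Let $Y\sim\nu_b$ and $0<\rho<1$. The density of $\rho Y+\sqrt{1-\rho^2}\,g$ strictly exceeds $\pi\varphi_{\rho b}$ everywhere. It is feasible for the problem at $\rho b$. It differs from $\nu_{\rho b}$, which equals $\pi\varphi_{\rho b}$ on a half-line. Uniqueness and entropy contraction give $J_\pi(\rho b)<\rho^2J_\pi(b)$. Hence $G_\pi$ is strictly increasing.

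The feasible density $\pi\varphi_b+(1-\pi)\varphi$ shows that $J_\pi(b)\le\pi b^2/2$. Dropping the positive part in (3) gives $J_\pi(b)\ge\pi b^2/2-O(1)$. Thus $G_\pi(b)\to1$ as $b\to\infty$.

As $b\to0$, we have $\lambda\to1$. Then (3) gives $J_\pi(b)\le\mathbb E(bg-c)_+=o(b^2)$ for some $c>0$. ∎

### Proof of Lemma 4.3

Let $S=\operatorname{supp}\theta$.

**Regime (a).** Fix $\epsilon\in(0,1/2)$ and put $k=\lceil\epsilon s\rceil$. For a fixed $m$-set $A$ and a fixed $k$-set $T\subset S$,
$$\frac1k\sum_{j\in T}\operatorname{sgn}(\theta_j)Z_j\sim\mathcal N\big(\sqrt{2rL},\,1/k\big).$$
There are at most $2^sK_m$ such pairs. With probability at least $1-e^{-s}$, all these averages are at least $\sqrt{2rL}-\omega$, where
$$\omega=\sqrt{2(\log K_m+2s)/k}=o(\sqrt L).$$
On this event, whichever $A$ is reported, fewer than $k$ signals have $|Z_j|<\sqrt{2rL}-\omega$. The other signals have $p$-values at most some $t_*=e^{-(r-o(1))L}$.

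Let $R\ge(1-\epsilon)s$ be the number of $p$-values at most $t_*$. Since $\max_{l\le p}\Delta_l=o(sL)$,
$$t_{\lfloor(q-\alpha)R\rfloor+1}\ge e^{-(1+o(1))L}>t_*.$$
Hence $\widehat R\ge R$, and at least $(1-\epsilon)s$ signals are rejected. Let $\epsilon\downarrow0$.

**The candidate set in (b) and (c).** Under neutral reporting, all but $o_{\mathbb P}(s)$ signals satisfy
$$\operatorname{sgn}(\theta_j)Z_j\ge\sqrt{2rL}-L^{1/4}.\tag{4}$$
Their $p$-values are eventually below $s/(2p\log p)$. With probability tending to one there are at least $s/2$ of them, in which case BH selects them all.

For independent $p$-values, BH controls the FDR at its nominal level [3], which is $1/\log p$ here. It follows that $|\mathcal C|=(1+o_{\mathbb P}(1))s$, and that all but $o_{\mathbb P}(s)$ elements of $\mathcal C$ are signals satisfying (4).

Since $\widehat\gamma\le1$, this settles the case $\gamma=1$. Otherwise, fix $x\in(\gamma,1)$ and put $k=\lceil xs\rceil$, so that $H_k=(1+o(1))kL$. It suffices to prove $\mathbb P(\widehat k\le k)\to1$ and then let $x\downarrow\gamma$.

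**Regime (b).** Here $\mu\sqrt k\to b:=\sqrt{2rx/\kappa}>b_*$. Let $\mathcal F_\epsilon$ consist of the $u\in\mathcal U_k$ for which all but at most $\epsilon s$ nonzero entries lie in $S$ and have the sign of $\theta$. With probability tending to one, $\mathcal F_\epsilon$ contains every vector of size $k$ examined in Step 2. Moreover,
$$\log|\mathcal F_\epsilon|\le(\epsilon+o(1))sL,\qquad\langle u,\theta\rangle\ge b-O(\epsilon)-o(1)\quad\text{for }u\in\mathcal F_\epsilon.$$

Choose $\psi\in\Psi$ by rounding the two parameters of $\psi_b$. The sum $\sum_{i\in A}\psi(\langle u,z^i\rangle)$ is an $O(\sqrt m)$-Lipschitz function of the noise, and $m\asymp N\asymp sL$. Apply Gaussian concentration, a union bound and (3). With probability tending to one,
$$\min_{u\in\mathcal F_\epsilon}\mathcal E(u)\ge N\big(J_\pi(b)-O(\sqrt\epsilon)-o(1)\big).$$
Now $NJ_\pi(b)/(kL)\to rG_\pi(b)>1$. For small $\epsilon$, every $u\in\mathcal F_\epsilon$ is therefore certified.

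**Regime (c).** Round $\mu\sqrt k$ to a grid value $b$, and round $b^2/2+\log N$ up to a grid value $\tau$. Then $\mathbb Ee^{\psi(g)}\le1+1/N$. By (4), uniformly over the vectors examined, $\langle u,Z\rangle\ge(1-o_{\mathbb P}(1))b\sqrt m$. Since $\psi(y)\ge by-\tau$,
$$\mathcal E(u)\ge b\sqrt m\,\langle u,Z\rangle-m\tau-1\ge(r-o_{\mathbb P}(1))kL-m\log N.$$
This exceeds $H_k$ with probability tending to one, because $(r-1)x>m\kappa$. ∎

### Proof of Lemma 4.4

The rule subtracts $\mu1_{S_1}$ from every study and works with the resulting independent $\mathcal N(0,I_p)$ vectors, which we call rows. It must select $m$ rows that look like a sample from $\mathcal N(\mu1_T,I_p)$.

The rule inspects the studies in a uniformly random order. The rows are identically distributed, so the inspected sequence is independent of that order. The selected labels are therefore uniform and independent of the selected values and of $T$.

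Choose $k$ disjoint blocks of size $\ell=\lfloor(p-s+k)/k\rfloor$ uniformly at random in $S_1^c$, and condition on them. Note that $\log\ell=L+O(1)$. Let $\mathcal T$ be the family of $\ell^k$ sets that contain one element of each block. After averaging over the blocks, a uniform element of $\mathcal T$ is a uniform $k$-subset of $S_1^c$. For nonempty $U$, write $u_U=1_U/\sqrt{|U|}$.

#### Regime (b)

We have $b_p:=\mu\sqrt k\to b:=\sqrt{2rx/\kappa}<b_*$. Hence $NJ_\pi(b)/(kL)\to rG_\pi(b)<1$. By continuity, we can fix a small $\eta>0$ such that $n=\lfloor(1-\eta)N\rfloor$ and $\pi'=\pi/(1-2\eta)<1$ satisfy
$$\lim\frac{nJ_{\pi'}(b)}{kL}<1,\qquad\lim\frac{\pi'n}{m}>1.\tag{5}$$

Let $f=\nu/\varphi$, where $\nu$ is the density (2) with parameters $(b_p,\pi')$. Explicitly,
$$f(y)=\max\{\pi'e^{b_py-b_p^2/2},\,\lambda\}.$$
For each $d$, the norms $\|f\|_d$ and $\|f'\|_d$ are bounded in $p$. Also, $\mathbb E[gf(g)]=\mathbb Ef'(g)$ is bounded away from zero.

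Define a planted law $Q$ as follows. Draw $T$ uniformly from $\mathcal T$. Given $T$, draw $w^1,\dots,w^n$ independently with density $f(\langle u_T,\cdot\rangle)$ relative to $\mathcal N(0,I_p)$. Write $Q_w$ for the marginal law of the rows, and $P_0$ for the law of $n$ pure noise rows.

We first show that $Q_w$ is close to $P_0$ in divergence per row. We then delete $o(n)$ rows to produce $Q_w$ in total variation. Finally, we thin these rows to obtain the forged signal.

**Step 1: the divergence is small.** We claim that, for some $c>0$,
$$\mathrm{KL}(Q_w\|P_0)=O(kp^{-c}).\tag{6}$$
We use a fractional-moment form of the Jensen argument from channel resolvability (see [12]). The likelihood ratio is
$$\Lambda=\ell^{-k}\sum_{T'\in\mathcal T}\prod_{i=1}^nf(\langle u_{T'},w^i\rangle)=\sum_{U\subset T}\Lambda_U,$$
where $\Lambda_U$ collects the terms with $T'\cap T=U$. There are at most $\ell^{k-|U|}$ such terms.

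Given $T$ and the columns $w_T$, the other columns are independent noise. With $\rho^2=|U|/k$, this gives
$$\mathbb E_Q[\Lambda_U\mid T,w_T]\le\ell^{-|U|}\prod_{i=1}^nf_\rho(\langle u_U,w^i\rangle).$$
For $U=\emptyset$, the right side is read as $1$.

Given $T$, the variables $\langle u_U,w^i\rangle$ are independent with density $f_\rho\varphi$. For $0<t<1$, the function $y^t$ is subadditive and concave, so
$$\mathbb E_Q\Lambda^t\le\sum_{U\subset T}\ell^{-t|U|}\big(\mathbb Ef_\rho(g)^{1+t}\big)^n.$$

Put $M(t)=\log\mathbb Ef(g)^{1+t}$. For $t\ge0$ this function is convex and nonnegative, with $M(0)=0$ and $M'(0)=J_{\pi'}(b_p)$. Hypercontractivity gives
$$\log\mathbb Ef_\rho(g)^{1+t}\le\frac{1+t}{1+t\rho^2}\,M(t\rho^2)\le(1+t)\rho^2M(t).$$
By (5) and $L\ge\delta\log p$, there are fixed $t,c>0$ such that, for large $p$,
$$(1+t)\,nM(t)/k-t\log\ell\le-c\log p.$$
Each term of the sum is then at most $p^{-c|U|}$. Hence $\mathbb E_Q\Lambda^t\le(1+p^{-c})^k$. Since $\mathbb E_Q\log\Lambda\le t^{-1}\log\mathbb E_Q\Lambda^t$, this proves (6).

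**Step 2: a few deletions remove the remaining discrepancy.** The bound (6) may diverge, so it does not give closeness in total variation.

Under $Q_w$, the density of $w^i$ given the earlier rows, relative to $\mathcal N(0,I_p)$, is
$$h_i(w)=\mathbb E_if(\langle u_T,w\rangle).$$
Here $\mathbb E_i$ averages $T$ over its posterior given those rows. Put $v_i=\mathbb E_iu_T$, so that $0<|v_i|\le1$.

This conditional law has mean $\mathbb E[gf(g)]\,v_i$. Any law with mean $a$ has divergence at least $|a|^2/2$ from $\mathcal N(0,I_p)$. The chain rule and (6) give $\sum_i\mathbb E_Q|v_i|^2=O(kp^{-c})$. Since $k\le n$ for large $p$, Cauchy–Schwarz gives
$$\sum_{i=1}^n\mathbb E_Q|v_i|=O(np^{-c/2}).\tag{7}$$

For independent posterior draws $T$ and $T'$,
$$|\nabla h_i(w)|^2=\mathbb E_i\big[f'(\langle u_T,w\rangle)\,f'(\langle u_{T'},w\rangle)\,\langle u_T,u_{T'}\rangle\big].$$
The overlaps $\langle u_T,u_{T'}\rangle$ are nonnegative and have mean $|v_i|^2$. Minkowski's inequality in $L^{d/2}$, followed by Cauchy–Schwarz, gives $\big\||\nabla h_i|\big\|_d\le\|f'\|_d\,|v_i|$. By Pisier's inequality, $\|h_i-1\|_d\le C'_d|v_i|$.

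Set $B_i=1+p^{c/4}|v_i|$. For a sufficiently large fixed $d$, all large $p$ and every history,
$$\epsilon_i:=\|(h_i-B_i)_+\|_1\le\frac{\|h_i-1\|_d^d}{(B_i-1)^{d-1}}\le (C_d')^d\,p^{-c(d-1)/4}\le p^{-3}.$$

Suppose for now that the supply of noise rows is infinite. To obtain $w^i$, inspect fresh rows $w$ until one is accepted, accepting each with probability $\min\{h_i(w),B_i\}/B_i$. The accepted row has density $\min\{h_i,B_i\}/(1-\epsilon_i)$, which is within $\epsilon_i$ of $h_i$ in total variation. The accepted sequence is therefore within $np^{-3}=o(1)$ of $Q_w$.

Given the accepted sequence, the number of trials at stage $i$ is geometric with mean $B_i/(1-\epsilon_i)$. The conditional expected number of discarded rows is at most
$$2\sum_{i=1}^n\big(p^{c/4}|v_i|+p^{-3}\big).$$
By (7), this is $o_{\mathbb P}(n)$ under $Q_w$, and hence also under the law of the accepted sequence. By Markov's inequality, the construction uses at most $N$ rows with probability tending to one.

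**Step 3: thinning.** Draw $T$ from its conditional law under $Q$ given the accepted rows. The pair $(T,w)$ is then within $o(1)$ of $Q$. Keep each row independently with probability
$$\frac{\pi'e^{b_py-b_p^2/2}}{f(y)}\le1,\qquad y=\langle u_T,w^i\rangle.$$
Under $Q$ and given $T$, each row is kept with probability $\pi'$. The kept rows are independent with law $\mathcal N(b_pu_T,I_p)=\mathcal N(\mu1_T,I_p)$.

By (5), at least $m$ rows are kept with probability tending to one. Report the first $m$ of them. If any step fails, report $m$ arbitrary studies. This proves the lemma in regime (b).

#### Regime (c)

Fix $\eta\in(0,1)$ with $(r-1)x<(1-\eta)m\kappa$, and put $n=\lfloor N^{1-\eta}\rfloor$. For a small fixed $t>0$ and large $p$,
$$(1+t)\,km\mu^2/2=(1+t)\,rkL\le k\log\ell+m\log n.\tag{8}$$

A *batch* consists of $m$ groups of $n$ rows. Define $Q$ on a batch by drawing $T$ uniformly from $\mathcal T$, choosing one row uniformly in each group, and adding $\mu1_T$ to the chosen rows. Let $\Lambda$ be the likelihood ratio of the batch against pure noise.

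Group the terms of $\Lambda$ by their overlap $U$ with $T$ and their overlap $V$ with the chosen rows. Condition on the shifted entries and argue as in Step 1. This gives
$$\mathbb E_Q\Lambda^t\le\sum_{U,V}\exp\Big\{t\Big[(1+t)|U||V|\mu^2/2-|U|\log\ell-|V|\log n\Big]\Big\}.$$
Multiplying (8) by $|U||V|/(km)$ shows that every exponent is nonpositive. Hence $\mathbb E_Q\Lambda^t\le2^{k+m}=N^{o(1)}$. By Markov's inequality, $Q(\Lambda>N^{\eta/2})\to0$.

The $N$ studies contain at least $N^\eta/(2m)$ disjoint batches. Inspect them in turn until one is accepted, accepting each with probability $\min\{1,\Lambda N^{-\eta/2}\}$. Each trial succeeds with probability $(1-o(1))N^{-\eta/2}$, so some batch is accepted with probability tending to one. Its law is within $Q(\Lambda>N^{\eta/2})=o(1)$ of the batch marginal of $Q$.

Draw $T$ and the $m$ chosen rows from their conditional law under $Q$ given this batch, and report those rows. Under $Q$, the set $T$ is uniform and the chosen rows are independent $\mathcal N(\mu1_T,I_p)$ vectors given $T$. ∎

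### Proof of Proposition 4.5

Let $Y^i$ be a standard normal component of the noise in study $i$, independent of the rest of the noise. Let $b>0$ satisfy $b^2\log m\to0$, and fix $\pi'\in(\pi,1)$. Keep study $i$ with probability $\min\{1,\pi'e^{bY^i-b^2/2}\}$.

The kept values have subdensity $\min\{\varphi,\pi'\varphi_b\}$. Its deficit from $\pi'\varphi_b$ has mass at most
$$\mathbb P\big(bg+b^2/2>\log(1/\pi')\big)=o(1/N).$$
Up to $o(1)$ in total variation, the first $m$ kept studies therefore form a neutral sample in which $Y^i$ is shifted by $b$.

For (i), start from the mean $\mu1_{S\setminus\{j\}}$, under which $j$ is null. Shift the noise in coordinate $j$ by $\mu$. The validity of $P_j$ under this selection rule gives the claim.

For (ii), write $z^i=\theta+\sqrt\rho\,Y^i\mathbf1+\sqrt{1-\rho}\,\xi^i$, with independent standard normal $Y^i$ and $\xi^i$. A selection rule can draw $Y^i$ from its conditional law given $z^i$. Start from the mean $-\mu1_{S^c}$ and shift $Y^i$ by $\mu/\sqrt\rho$. This imitates neutral reporting under $\mu1_S$.

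The two models have complementary null sets, so their false discovery proportions sum to $1\{\widehat S\ne\emptyset\}$. Under the neutral model, each has expectation at most $q+o(1)$. ∎
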